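# Learning What to Forget: Online Linear Regression with Low-Dimensional Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax dynamic regret of online linear regression, $d^{1/3}T^{1/3}P^{2/3}$ for path-length $P$, charges for drift in all $d$ directions. We show that a polynomial-time learner can discover which directions move, even when features and labels are adversarial. For drift in an unknown $r$-dimensional subspace, one deterministic algorithm has regret $\tilde O(d^{O(1/\epsilon)}+d^{\epsilon}r^{1/3}T^{1/3}P^{2/3})$ for all $r$ and all $\epsilon\in(0,1)$, on every interval. The factor $d^\epsilon$ disappears, making the leading term minimax optimal, when the drift speed is measured in $L_p$ for any fixed $p>1$. For the nuclear norm of the drift we determine the whole minimax rate, up to logarithms, and attain it in $\tilde O(d^2)$ amortized time per round. The analogous guarantee for the number of switches is impossible in polynomial time under a hardness assumption for learning parity with noise.

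## 1 Online Linear Regression with Low-Dimensional Drift

This paper studies online linear regression when the best predictor moves, but only along a few unknown directions. On each round $t=1,\dots,T$, the learner sees $x_t\in\mathbb R^d$ with $\|x_t\|\le1$, predicts $\hat y_t$, and then sees $y_t\in[-1,1]$. An adaptive adversary may choose the data. The *dynamic regret* against $\boldsymbol u=(u_1,\dots,u_T)$ is
$$R_T(\boldsymbol u)=\sum_{t=1}^T\tfrac12(y_t-\hat y_t)^2-\tfrac12(y_t-\langle x_t,u_t\rangle)^2 .$$
Write $\Delta_t=u_t-u_{t-1}$, and let $\Delta$ be the matrix with these columns. We measure drift by
$$P_p=T^{1-1/p}\Big(\sum_{t\ge2}\|\Delta_t\|^p\Big)^{1/p}\qquad\text{and}\qquad D_T=T\|\Delta\|_*,$$
where $\|\cdot\|_*$ is the nuclear norm. The usual path-length is $P_1$. The quantity $P_p$ is nondecreasing in $p$, and is comparable to $P_1$ when the comparator moves at a steady speed.

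Jacobsen and Cutkosky (2024) control dynamic regret by discounting old data, and they learn the discount factor online. A single number then decides how quickly every direction is forgotten. If all the $\Delta_t$ lie in an $r$-dimensional subspace, this discards valid information about the other $d-r$ directions.

One would like to replace $d$ by $r$ in the regret without knowing the subspace. Aggregating over a net of subspaces takes time exponential in $dr$. Estimating the subspace requires conditions on the features that an adversary need not respect. Our algorithms avoid both approaches.

**Contributions.**

- We obtain regret $\tilde O(d+\sqrt{dD_T}+D_T^{2/3})$ in $\tilde O(d^2)$ amortized time per round, with a matching lower bound. For rank-$r$ drift this is $\tilde O(d^2+r^{1/3}T^{1/3}P_2^{2/3})$.
- We give one polynomial-time algorithm whose regret against rank-$r$ drift is
$$\tilde O\Big(d^{2k-1}+(d/r)^{1/(3k)}\,r^{1/3}T^{1/3}P_1^{2/3}\Big)$$
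for all $r$ and all integers $k\ge1$. The case $k=1$ is the best previously known dimension dependence. For each fixed $p>1$, the same algorithm attains $\tilde O(\mathrm{poly}(d)+r^{1/3}T^{1/3}P_p^{2/3})$. These bounds hold on every interval and extend to unions of unknown subspaces.
- We show that forecasters linear in the labels pay the factor $d^{1/3}$ even when $r=1$. We also give a computational lower bound for comparators that switch between two vectors.

### 1.1 Related Works

Baby and Wang (2021) established the rate $T^{1/3}P_1^{2/3}$ for exp-concave losses. Its dimension factor was reduced to $d$ by Zhang et al. (2025), to $d^{2/3}$ by Wang et al. (2026), and to $d^{1/3}$ by Li et al. (2026), who also proved a matching lower bound. Moroshko et al. (2015) treat quadratic variation with a Kalman-type filter. Jacobsen et al. (2025) encode the geometry of the comparator in a kernel chosen in advance. To our knowledge, no earlier efficient algorithm adapts this rate to an unknown drift subspace under adversarial data.

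Learning a filter's process noise (Mehra, 1970) and forgetting selectively by direction (Kulhavý, 1987) are classical ideas. Khosravi and Huo (2026) study low-rank non-stationarity in bandits. Nuclear-norm relaxations of a shared subspace come from multi-task learning (Argyriou et al., 2008), and Hazan and Ma (2016) use higher-degree relaxations to compete with unknown dictionaries.

On the negative side, Assos et al. (2026) give a conditional lower bound for exp-concave losses. It rules out efficient regret $\tilde O(d+S)$ against a comparator that switches $S$ times between two points. Our hardness result uses a different assumption and allows any polynomial in place of $d$.

We borrow defensive forecasting from Vovk et al. (2005), and its potential from Pinelis (1994). See Foster et al. (2018) for a general passage from martingale inequalities to algorithms. We also use the energy inequalities for least-mean-squares filters of Hassibi et al. (1996), matrix exponentiated gradient (Tsuda et al., 2005), and a dyadic expansion of the comparator as in Zhang et al. (2023).

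### 1.2 Notations

Unmarked norms are Euclidean or operator norms. We write $\|v\|_Q^2=v^\top Qv$, and $\mathbf I$ is the identity. The residual is $\varepsilon_t=y_t-\hat y_t$, and $R_J$ is the regret on an interval $J$.

By padding with zero rounds, we assume that $T\ge16$ is a power of two. We also assume $2\le d\le T$. Set $\Lambda=12\log T$. The notation $\tilde O$ hides a fixed power of $\log T$, and $C$ is an absolute constant.

All comparators satisfy $\|u_t\|\le T$. Any other polynomial bound changes only constants. Running times count real arithmetic operations, with $O(d^3)$ charged for an eigendecomposition.

## 2 The Defensive Forecaster

Our algorithms choose predictions so that the residuals satisfy inequalities that independent noise would satisfy.

A *test* is a sequence of vectors $\phi_t$ in a Euclidean space. Each $\phi_t$ may depend on the past and on $x_t$, and it may be a $1$-Lipschitz function of $\hat y_t$. For each test let
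$$S_t=\sum_{s\le t}\varepsilon_s\phi_s,\qquad V_t=\sum_{s\le t}\|\phi_s\|^2 .$$
A test defined on an interval is zero outside it. Let $F(S)=\cosh\|S\|$.

> **Algorithm 1.** The input is a family of at most $T^4$ tests. On round $t$, receive $x_t$ and form
> $$\chi_t(\hat y)=\sum_{\text{tests}}\ \sum_{\mu\in\{1,\frac12,\dots,\frac1T\}}e^{-4\mu^2(V_{t-1}+\|\phi_t(\hat y)\|^2)}\,\big\langle\nabla F(\mu S_{t-1}),\,\mu\phi_t(\hat y)\big\rangle .$$
> If $\chi_t(1)\ge0$, predict $1$. Otherwise, if $\chi_t(-1)\le0$, predict $-1$. Otherwise, use bisection to find and predict a point $\hat y_t\in[-1,1]$ with $|\chi_t(\hat y_t)|\le1/2$.

**Lemma 2.1.** *Algorithm 1 needs $O(\log T)$ bisection steps per round. For every test and every $t$ with $V_t\le4T$, it ensures $\|S_t\|\le\Lambda\sqrt{1+V_t}$.*

The proof is in Appendix A. It remains to find a small family of tests that certifies low regret for all drift subspaces at once.

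## 3 Dynamic Regret via Directional Forgetting

Fix a dyadic interval $J=[t_0,t_1]$ and put $\theta=|J|/d$. For an interval $I\subseteq J$, let $X_I\in\mathbb R^{J\times d}$ have row $x_t^\top$ for $t\in I$ and zero rows elsewhere. We define two causal linear filters acting on signals $g\in\mathbb R^J$.

The first forgets only along the current feature. Starting from $w_{t_0-1}=0$, set
$$(Lg)_t=\frac{\theta\,(g_t-\langle x_t,w_{t-1}\rangle)}{\theta+\|x_t\|^2},\qquad w_t=w_{t-1}+\frac{(Lg)_t}{\theta}\,x_t .$$
The second removes what remains of a fixed comparator. Let $z_t^\top$ be row $t$ of $LX_J$, let $\lambda=T^{-4}$, and set
$$\Sigma_t=\lambda\mathbf I+\sum_{s=t_0}^tz_sz_s^\top,\qquad (Mg)_t=g_t-z_t^\top\Sigma_t^{-1}\sum_{s=t_0}^tg_sz_s .$$
The product $W=W_J=ML$ is lower triangular, and its row $t$ is known once $x_t$ is revealed.

**Lemma 3.1.** *For all features and every $s\in J$,*
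$$\|W\|\le1,\quad \|\mathbf I-W\|_F^2\le Cd\Lambda,\quad \|WX_J\|\le T^{-2},\quad \|WX_{[s,t_1]}\|^2\le\theta/2 .$$

The last inequality takes the place of an assumption on the features. After filtering, a unit jump in any direction has energy at most $|J|/d$, as it would if the features were isotropic. The second inequality will show that this costs only $\tilde O(d)$ regret.

Let $a_t^{J,I}\in\mathbb R^d$ be row $t$ of $W_JX_I$, and define
$$G^{J,I}=\sum_{t\in J}\varepsilon_ta_t^{J,I}=\sum_{t\in I}(W_J^\top\varepsilon)_t\,x_t .$$
An interval is a difference of two suffixes, so Lemma 3.1 gives
$$\sum_{t\in J}a_t^{J,I}(a_t^{J,I})^\top\preceq2\theta\,\mathbf I,\qquad\sum_{t\in J}\|a_t^{J,I}\|^2\le|I|.\tag{1}$$

For every dyadic $J$ we use two tests:

- **(A)** $\phi_t$ is row $t$ of $\mathbf I-W_J$.
- **(B)** $\phi_t=(W_J\hat y)_t$.

**Lemma 3.2.** *If Algorithm 1 includes tests (A) and (B), then for every dyadic $J$ and every $\boldsymbol u$,*
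$$R_J(\boldsymbol u)\le Cd\Lambda^3+\Lambda\sqrt\theta\sum_{t_0<s\le t_1}\|\Delta_s\|+\sum_{t\in J}(W_J^\top\varepsilon)_t\langle x_t,u_t-u_{t_0}\rangle .$$
*The last sum equals $\sum_{t_0<s\le t_1}\langle G^{J,[s,t_1]},\Delta_s\rangle$.*

Both lemmas are proved in Appendix B. The last term is linear in the drift. If the residuals were noise, (1) would give $G^{J,I}$ a norm of order at most $\sqrt{d\theta}$, but a projection of order at most $\sqrt{r\theta}$ on a fixed $r$-dimensional subspace. Sections 4 and 5 enforce the second bound, on average over time, for all subspaces.

### 3.1 Rank-dependent Lower Bound

Call a forecaster *linear* if $\hat y_t$ is an affine function of past labels whose coefficients depend only on the features. Examples are the discounted forecaster of Jacobsen and Cutkosky with a fixed discount and hints $0$ or $y_{t-1}$, and Kalman filters with preset covariances.

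**Theorem 3.3.** *Let $1\le r\le d$ and $K\ge1$ be integers with $2rK\le T$. There is a distribution over data and comparators on which every learner has $\mathbb ER_T\ge rK/24$. The comparators lie in an $r$-dimensional subspace, are constant if $K=1$, and satisfy*
$$(rT)^{1/3}P_p^{2/3}\le4rK\quad\text{for all }p\ge1,\qquad D_T\le4\min\{rK^2,(rK)^{3/2}\}.$$
*Against linear forecasters, the inequalities for $r=d$ also hold for a distribution whose comparator sequences each lie on a single line.*

The first part adapts the hidden-sign construction of Li et al. (2026). The proof is in Appendix B.

Take $K$ as large as the drift budget and the horizon permit. For $T\ge2d$, this gives the lower bounds
$$\Omega\big(\min\{T,\ r^{1/3}T^{1/3}P_p^{2/3}\}\big)\qquad\text{and}\qquad\Omega\big(\min\{T,\ d+\sqrt{dD_T}+D_T^{2/3}\}\big).\tag{2}$$

## 4 Learning the Optimal Drift Covariance

For each dyadic $J$ of length $n\ge d$, define
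$$Y_J=\frac1{2\Lambda^2n^2}\sum_{s\in J}G^{J,[s,t_1]}\big(G^{J,[s,t_1]}\big)^\top,\qquad Q_J=\frac{\exp(\sum_{J'}Y_{J'})}{\operatorname{tr}\exp(\sum_{J'}Y_{J'})},$$
where $J'$ ranges over the earlier dyadic intervals of length $n$. The matrix $Y_J$ records the directions in which faster adaptation would have helped. The matrix $Q_J$ acts as a learned process-noise covariance, through the following test:

- **(C)** $\phi_t=(n\theta)^{-1/2}\big((Q_J+\mathbf I/d)^{1/2}a_t^{J,[s,t_1]}\big)_{s\in J}$.

**Theorem 4.1.** *With tests (A), (B) and (C), Algorithm 1 runs in $\tilde O(d^2)$ amortized time per round. For every $\boldsymbol u$ it guarantees*
$$R_T(\boldsymbol u)\le\tilde O\big(d+\sqrt{dD_T}+D_T^{2/3}\big).$$

The proof is in Appendix C. Regret is always at most $2T$, so this matches (2) up to logarithms in every regime with $T\ge2d$.

If $\Delta$ has rank $r$, then $D_T\le\sqrt{rT}\,P_2$. Also, $\sqrt{dD_T}\le d^2+D_T^{2/3}$. Hence
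$$R_T(\boldsymbol u)\le\tilde O\big(d^2+r^{1/3}T^{1/3}P_2^{2/3}\big).$$

## 5 Strongly-Adaptive Path-length Guarantees

Path-length lets the comparator concentrate its movement on the rare times when $G^{J,I}$ has a large projection on its subspace. To limit how often this happens, we control higher moments. We use two more families of tests.

- **(D)** For dyadic $I\subsetneq J$, take $\phi_t=a_t^{J,I}$.

Let $S_t^{J,I}$ be the running sum of this test, and set
$$A_t^{J,I}=S_t^{J,I}(S_t^{J,I})^\top+\Lambda^2\Big(2\theta\,\mathbf I-\sum_{s\le t}a_s^{J,I}(a_s^{J,I})^\top\Big).$$

- **(E)** Take a dyadic interval $H$, powers of two $\ell<n\le|H|$, and an integer $1\le q\le\log_2T$. For $t\in H$, let $J$ be the dyadic interval of length $n$ containing $t$, and take
$$\phi_t=\frac{\ell}{n\,(4\Lambda^2n)^{q}}\sum_{\substack{I\subset J\text{ dyadic}\\|I|=\ell}}\big(A_{t-1}^{J,I}\big)^{\otimes(q-1)}\otimes S_{t-1}^{J,I}\big(a_t^{J,I}\big)^\top .$$

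Algorithm 1 uses these tensors only through their inner products, so they are never formed explicitly.

A *drift geometry* is a set $\mathcal Q$ of $N$ matrices with $0\preceq Q\preceq\mathbf I$ and $\operatorname{tr}Q\le r$, where $1\le r\le d$. It measures a step $v$ by
$$|v|_{\mathcal Q}=\inf\Big\{\sum_{Q\in\mathcal Q}\|v_Q\|:\ v=\sum_{Q\in\mathcal Q}Q^{1/2}v_Q\Big\}.$$
A single projection describes drift in a subspace, on which $|v|_{\mathcal Q}=\|v\|$. Several projections describe a union of subspaces or a dictionary of directions. Other matrices describe approximately low-rank drift.

On an interval of length $\tau$, put $P_p^{\mathcal Q}=\tau^{1-1/p}(\sum|\Delta_t|_{\mathcal Q}^p)^{1/p}$, summing over the steps inside the interval.

**Theorem 5.1.** *With tests (A), (B), (D) and (E), Algorithm 1 runs in $\tilde O(d^2T^3)$ time per round. The following hold simultaneously for every interval, of any length $\tau$, every drift geometry, and every comparator sequence.*

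*(a) For every integer $k\ge1$, the regret on the interval is*
$$\tilde O\Big(d^{2k-1}+(Nd/r)^{1/(3k)}(r\tau)^{1/3}\big(P_1^{\mathcal Q}\big)^{2/3}\Big).$$

*(b) For every integer $q\ge1$ and every $p\ge2q/(2q-1)$, it is*
$$\tilde O\Big(d^{2q+1}+N^{1/(3q)}(r\tau)^{1/3}\big(P_p^{\mathcal Q}\big)^{2/3}\Big).$$

*The hidden factors do not depend on $k$, $q$ or $\mathcal Q$.*

The proof is in Appendix D. For $N=1$, the leading term in (b) matches (2), and the leading term in (a) is within $d^{1/(3k)}$ of it.

At this generality, the additive term in (a) must grow exponentially with $k$. Take the instance of Theorem 3.3 with $r=d$ and $T=2dK$. Its steps lie along at most $K$ lines, so it also fits a geometry with $N=K$ and $r=1$. A guarantee $\mathcal A+\kappa(Nd)^{1/(3k)}T^{1/3}(P_1^{\mathcal Q})^{2/3}$ therefore requires
$$dK/24\le\mathcal A+4\kappa\,dK\,\big((Kd)^{1/k}/d\big)^{1/3}.$$
Choose the largest $K$ with $Kd\le(d/(192\kappa)^3)^k$. Then $\mathcal A\ge dK/48$, which is $d^{k-o(1)}$ for fixed $k$ and polylogarithmic $\kappa$.

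### 5.1 Hardness of Counting Switches

Path-length bounds are often derived from bounds in the number $S$ of comparator switches. Consider comparators that switch between $0$ and one unknown vector. Exponential weights over a net of vectors and all switching patterns achieves regret $O((d+S)\log T)$. An efficient learner cannot match this under the following assumption.

**Assumption (learning parity with noise).** Let $s\in\{0,1\}^n$ be uniform and hidden. Consider independent samples $(z,(-1)^{\langle z,s\rangle}\xi)$, where $z\in\{0,1\}^n$ is uniform and $\xi$ is a sign with $\Pr(\xi=-1)=1/4$. For every $\beta<1$, no algorithm running in time $2^{O(n^\beta)}$ distinguishes these from uniformly labelled samples with constant advantage.

The algorithm of Blum et al. (2003) takes time $2^{O(n/\log n)}$, which is consistent with the assumption.

**Theorem 5.2.** *Under this assumption, there are no constants $c>0$ and $\epsilon\in(0,1)$ for which a polynomial-time learner guarantees*
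$$\mathbb ER_T(\boldsymbol u)\le d^c+S\exp\big((\log dT)^{1-\epsilon}\big)$$
*for all comparators that switch $S$ times between $0$ and one other vector.*

The proof is in Appendix D. It uses Daniely's (2016) observation that a parity agrees with a low-degree polynomial on almost all inputs.

## 6 Conclusion

When drift is low-dimensional, an efficient learner can pay for the ambient dimension once, in an additive term, and then track at essentially the rate of the drift dimension. No distributional or conditioning assumption on the features is needed.

One gap remains. For a single subspace and ordinary path-length, we do not know whether the factor $d^{\epsilon}$ can be removed while keeping both the running time and the additive term polynomial. Theorem 5.2 rules this out for switches, but not for path-length. Our algorithms also assume a known horizon and known scales for the data, and they store past rounds.

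## References

- Argyriou, A., Evgeniou, T., and Pontil, M. Convex multi-task feature learning. *Machine Learning*, 2008.
- Assos, A., Brahmbhatt, A., and Hazan, E. Tracking a small set of experts in online convex optimization. arXiv:2610.20416, 2026.
- Baby, D. and Wang, Y.-X. Optimal dynamic regret in exp-concave online learning. *COLT*, 2021.
- Blum, A., Kalai, A., and Wasserman, H. Noise-tolerant learning, the parity problem, and the statistical query model. *JACM*, 2003.
- Daniely, A. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.
- Foster, D., Rakhlin, A., and Sridharan, K. Online learning: sufficient statistics and the Burkholder method. *COLT*, 2018.
- Hassibi, B., Sayed, A., and Kailath, T. $H^\infty$ optimality of the LMS algorithm. *IEEE Trans. Signal Processing*, 1996.
- Hazan, E. and Ma, T. A non-generative framework and convex relaxations for unsupervised learning. *NeurIPS*, 2016.
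- Jacobsen, A. and Cutkosky, A. Online linear regression in dynamic environments via discounting. *ICML*, 2024.
- Jacobsen, A., Rudi, A., Orabona, F., and Cesa-Bianchi, N. Dynamic regret reduces to kernelized static regret. *NeurIPS*, 2025.
- Khosravi, H. and Huo, X. Catching a moving subspace: low-rank bandits beyond stationarity. arXiv:2605.20269, 2026.
- Kulhavý, R. Restricted exponential forgetting in real-time identification. *Automatica*, 1987.
- Li, Y., Wu, W., Zhang, H., et al. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187, 2026.
- Mehra, R. On the identification of variances and adaptive Kalman filtering. *IEEE Trans. Automatic Control*, 1970.
- Moroshko, E., Vaits, N., and Crammer, K. Second-order non-stationary online learning for regression. *JMLR*, 2015.
- Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.
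- Tsuda, K., Rätsch, G., and Warmuth, M. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR*, 2005.
- Vovk, V., Takemura, A., and Shafer, G. Defensive forecasting. *AISTATS*, 2005.
- Wang, Y., Yang, W., Yang, S., Jiang, W., Wan, Y., and Zhang, L. From switching to dynamic regret: a simple reduction via unbiased random sequences. arXiv:2609.20968, 2026.
- Zhang, Y.-J., Zhao, P., and Sugiyama, M. Non-stationary online learning for curved losses: improved dynamic regret via mixability. *ICML*, 2025.
- Zhang, Z., Cutkosky, A., and Paschalidis, Y. Unconstrained dynamic regret via sparse coding. *NeurIPS*, 2023.

## A Proofs for Section 2 (The Defensive Forecaster)

### A.1 Proof of Lemma 2.1

The Hessian of $F$ at $S$ has eigenvalues $\cosh\|S\|$ and $\sinh\|S\|/\|S\|$, both at most $F(S)$. Also, $F(S+\sigma z)\le e^{\sigma\|z\|}F(S)$ for $\sigma\ge0$. Taylor's formula and the inequality $e^x-x\le e^{x^2}$ give
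$$F(S+z)\le F(S)\big(e^{\|z\|}-\|z\|\big)+\langle\nabla F(S),z\rangle\le F(S)e^{\|z\|^2}+\langle\nabla F(S),z\rangle .$$

Define $\Psi_t=\sum_{\text{tests}}\sum_\mu F(\mu S_t)e^{-4\mu^2V_t}$. Since $|\varepsilon_t|\le2$,
$$\Psi_t\le\Psi_{t-1}+\varepsilon_t\chi_t(\hat y_t)\le\Psi_{t-1}+1$$
in each of the algorithm's three cases. Hence $\Psi_t\le T^4(1+\log_2T)+T\le T^5$.

The map $z\mapsto ze^{-4\|z\|^2}$ is $1$-Lipschitz, and $\|\nabla F\|\le F$. So $\chi_t$ is $\Psi_{t-1}$-Lipschitz. In the third case it changes sign on $[-1,1]$, and $O(\log T)$ bisection steps suffice.

Each summand of $\Psi_t$ is at most $T^5$, so $\|S_t\|\le\log(2T^5)/\mu+4\mu V_t$. If $V_t\le4T$, the grid contains a $\mu$ with $\frac12<\mu\sqrt{1+V_t}\le1$. This gives
$$\|S_t\|\le\big(2\log(2T^5)+4\big)\sqrt{1+V_t}\le\Lambda\sqrt{1+V_t}.\qquad\square$$

## B Proofs for Section 3 (Dynamic Regret via Directional Forgetting)

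### B.1 Proof of Lemma 3.1

The definition of $L$ gives $(Lg)_t=g_t-\langle x_t,w_t\rangle$. Thus, for any $v$,
$$\theta\|w_t-v\|^2-\theta\|w_{t-1}-v\|^2\le2(Lg)_t\langle x_t,w_t-v\rangle.\tag{3}$$

Summing (3) with $v=0$ shows that $\langle Lg,(\mathbf I-L)g\rangle\ge0$. Therefore $\|L\|\le1$ and $\|(\mathbf I-L)g\|^2\le\langle g,(\mathbf I-L)g\rangle$. Summing the latter over the standard basis gives
$$\|\mathbf I-L\|_F^2\le\operatorname{tr}(\mathbf I-L)=\sum_{t\in J}\frac{\|x_t\|^2}{\theta+\|x_t\|^2}\le d .$$

Next let $g=X_{[s,t_1]}v$. Then $w_{s-1}=0$, and for $t\ge s$ the right side of (3) equals $-2(Lg)_t^2$. Summing gives $\|LX_{[s,t_1]}v\|^2\le\theta\|v\|^2/2$.

For the second filter, let
$$m_t=\min_w\Big\{\lambda\|w\|^2+\sum_{s=t_0}^t(g_s-\langle z_s,w\rangle)^2\Big\}.$$
The residual of the minimizer at time $t$ is $(Mg)_t$, so $m_t\ge m_{t-1}+(Mg)_t^2$. Hence
$$\|Mg\|^2\le\min_w\big\{\lambda\|w\|^2+\|g-LX_Jw\|^2\big\}.$$
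It follows that $\|M\|\le1$ and $\|MLX_J\|\le\sqrt\lambda$.

Row $t$ of $\mathbf I-M$ has squared norm at most $z_t^\top\Sigma_t^{-1}z_t\le\log(\det\Sigma_t/\det\Sigma_{t-1})$. Since $\sum_t\|z_t\|^2\le|J|$, we obtain $\|\mathbf I-M\|_F^2\le d\log(1+T/\lambda)$.

All four claims now follow from $W=ML$ and $\mathbf I-W=(\mathbf I-L)+(\mathbf I-M)L$. $\square$

### B.2 Proof of Lemma 3.2

Restrict all sequences to $J$. Let $f_t=\langle x_t,u_t\rangle$ and $e=f-\hat y$. Then $R_J=\langle\varepsilon,e\rangle-\frac12\|e\|^2$, and
$$\langle\varepsilon,e\rangle=\langle(\mathbf I-W)^\top\varepsilon,e\rangle-\langle\varepsilon,W\hat y\rangle+\langle\varepsilon,Wf\rangle .$$
Because $\|W\|\le1$, tests (A) and (B) are valid and have $V_t\le4T$. Lemmas 2.1 and 3.1 give
$$\|(\mathbf I-W)^\top\varepsilon\|\le C\sqrt{d\Lambda^3},\qquad|\langle\varepsilon,W\hat y\rangle|\le\Lambda(1+\|W\hat y\|)\le\Lambda(1+\|Wf\|+\|e\|).$$
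Maximizing over $\|e\|$ yields
$$R_J\le Cd\Lambda^3+\Lambda\|Wf\|+\langle\varepsilon,Wf\rangle .$$

Write $f=X_Ju_{t_0}+f'$, where $f'=\sum_{t_0<s\le t_1}X_{[s,t_1]}\Delta_s$. We have $\|WX_Ju_{t_0}\|\le1/T$, so the first part contributes at most $(\Lambda+2\sqrt T)/T\le\Lambda$. For the second part, $\|Wf'\|\le\sqrt\theta\sum_s\|\Delta_s\|$, and $\langle\varepsilon,Wf'\rangle$ equals each of the two sums in the statement. $\square$

### B.3 Proof of Theorem 3.3

**The instance.** Let $m=\lfloor T/(2rK)\rfloor\ge T/(4rK)$ and $\alpha=1/(2\sqrt m)$. Draw $v^1,\dots,v^K$ independently and uniformly from $\{\pm\alpha\}^r$. Use $K$ blocks of length $2rm$.

In the first half of block $j$, features and labels are zero. The comparator moves at constant speed from $v^{j-1}$ to $v^j$, where $v^0=v^1$.

In the second half, the comparator stays at $v^j$, and each of the first $r$ basis vectors appears $m$ times. The labels for coordinate $i$ are independent signs with mean $v_i^j$. Any rounds left over have zero data and a fixed comparator.

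**The drift.** We have $\|v^j-v^{j-1}\|^2\le r/m$, so $\|\Delta_t\|\le(rm^3)^{-1/2}$. Hence
$$P_p\le T\max_t\|\Delta_t\|\le8rK^{3/2}/\sqrt T,\qquad\|\Delta\|_F^2\le K/m^2 .$$
Since $\operatorname{rank}\Delta\le\min\{r,K\}$, the stated bounds on $P_p$ and $D_T$ follow.

**The regret.** A round with label mean $\nu=v_i^j$ contributes $\frac12\mathbb E(\hat y_t-\nu)^2$ to the expected regret. Condition on all the other signs. The laws of the past under $\nu=\alpha$ and $\nu=-\alpha$ have relative entropy at most
$$m\alpha\log\frac{1+\alpha}{1-\alpha}\le3m\alpha^2=\tfrac34 .$$
By Pinsker's inequality, their total variation distance is below $2/3$. Thus $\mathbb E(\hat y_t-\nu)^2\ge\alpha^2/3$. Summing over the $rmK$ active rounds gives $rK/24$.

**Linear forecasters.** Take $r=d$ and instead set $v_i^j=\alpha\sigma_j\omega_i$, where all $\sigma_j$ and $\omega_i$ are independent signs. The comparator now lies on the line spanned by $\omega$, and its expected loss is unchanged. The entries $v_i^j$ remain pairwise independent, so the labels have the same first and second moments as before. These moments determine the expected loss of a linear forecaster. $\square$

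## C Proofs for Section 4 (Learning the Optimal Drift Covariance)

### C.1 Proof of Theorem 4.1

**Regret.** Fix a power of two $K\le T/d$, and consider the $K$ dyadic intervals of length $n=T/K$.

We have $\operatorname{tr}(Q_J+\mathbf I/d)=2$, so Lemma 3.1 shows that test (C) has $V_t\le1$. Its final sum has squared norm $2\Lambda^2d\,\langle Q_J+\mathbf I/d,Y_J\rangle$. Lemma 2.1 therefore gives
$$0\preceq Y_J\preceq\mathbf I,\qquad\langle Q_J,Y_J\rangle\le1/d .$$

Use the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ together with $e^{Y_J}\preceq\mathbf I+2Y_J$. Each new interval multiplies $\operatorname{tr}\exp(\sum Y_{J'})$ by at most $1+2/d$. Hence
$$\Big\|\sum_JY_J\Big\|\le\log d+2K/d .$$

Let $\mathbf G$ have columns $G^{J,[s,t_1]}$ for $s=2,\dots,T$, where $J$ is the interval containing $s$. Set the columns at interval starts to zero. Then $\mathbf G\mathbf G^\top\preceq2\Lambda^2n^2\sum_JY_J$. The last terms of Lemma 3.2 sum to
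$$\langle\mathbf G,\Delta\rangle\le\|\mathbf G\|\,\|\Delta\|_*\le\tilde O\Big(\frac{D_T}K+\frac{D_T}{\sqrt{dK}}\Big).$$
The middle terms sum to at most $\Lambda\sqrt{n/d}\,\sqrt T\|\Delta\|_F\le\Lambda D_T/\sqrt{dK}$. Thus
$$R_T\le\tilde O\big(dK+D_T/K+D_T/\sqrt{dK}\big).$$
Choose the smallest power of two $K$ with $dK\ge d+\sqrt{dD_T}+D_T^{2/3}$. If $dK>T$, use $R_T\le2T$ instead.

**Running time.** Only $O(\log T)$ tests are active on a round. From each one, Algorithm 1 needs $\|S_{t-1}\|$, $\langle S_{t-1},\phi_t\rangle$ and $\|\phi_t\|$. The first is updated from the other two.

The vectors $z_t$ and $\Sigma_t^{-1}z_t$ cost $O(d^2)$ per round. Given these, $W$ is a linear recursion with a state of dimension $2d$, and test (B) costs $O(d)$.

For tests (A) and (C), we can write $\langle\phi_t,\phi_s\rangle=\mathbb E[o_to_s]$ for an auxiliary process $o$:

- For (A), $o=(\mathbf I-W)g$, where $g$ is white noise.
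- For (C), $o=Wg$ with $g_t=\langle x_t,\omega_t\rangle$, where $\omega$ is a random walk with step covariance $(Q_J+\mathbf I/d)/(n\theta)$.

In both cases $o_t=\langle c,\zeta_t\rangle$ for a state of dimension $O(d)$ satisfying $\zeta_t=B_t(\zeta_{t-1}+\nu_t)$. Here the $\nu_t$ are independent and centered, and $B_t-\mathbf I$ has rank $O(1)$. Starting from zero, maintain
$$\Gamma_t=B_t(\Gamma_{t-1}+\operatorname{Cov}\nu_t)B_t^\top,\qquad b_t=B_tb_{t-1}+\varepsilon_t\Gamma_tc .$$
Then $\|\phi_t\|^2=c^\top\Gamma_tc$ and $\langle S_{t-1},\phi_t\rangle=c^\top B_tb_{t-1}$. This costs $O(d^2)$ per round.

When $J$ ends, run the transposed recursion backward to obtain $W^\top\varepsilon$. Suffix sums then give every $G^{J,[s,t_1]}$, and $Y_J$ costs $O(d^2n)$. The next matrix exponential costs $O(d^3)$, which is $O(d^2n)$ since $n\ge d$. $\square$

## D Proofs for Section 5 (Strongly-Adaptive Path-length Guarantees)

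### D.1 A Moment Bound for Every Subspace

By (1) and Lemma 2.1, test (D) ensures at all times that
$$\|S_t^{J,I}\|^2\le\Lambda^2(1+|I|).\tag{4}$$

**Lemma D.1.** *Take $H,\ell,n,q$ as in test (E), with $|H|/n\ge d^{2q}$. Let $0\preceq Q\preceq\mathbf I$ and $\operatorname{tr}Q\le r$, with $r\ge1$. Summing over the $|H|/\ell$ dyadic pairs $I\subset J\subseteq H$ of lengths $\ell$ and $n$,*
$$\sum\|G^{J,I}\|_Q^{2q}\le\frac{|H|}\ell\Big(\frac{4\Lambda^4rn}d\Big)^q .$$

*Proof.* Fix a pair and drop the superscripts. Let $\psi_t=\langle Q,A_t\rangle$ and $\alpha=\|a_t\|_Q^2$. By (1), $A_t\succeq0$ and
$$\psi_{t-1}\ge\|S_{t-1}\|_Q^2+\Lambda^2\alpha .$$
Put $z=2\varepsilon_tS_{t-1}^\top Qa_t$. Then
$$\psi_t\le\psi_{t-1}+z-(\Lambda^2-4)\alpha,\qquad z^2\le16\psi_{t-1}\alpha .$$

Suppose $\psi_{t-1}>0$, and set $\xi=qz/\psi_{t-1}$. Since $q\le\Lambda/8$,
$$\xi^2\le\frac{16q^2\alpha}{\psi_{t-1}}\le\min\Big\{\frac14,\ \frac{q(\Lambda^2-4)\alpha}{\psi_{t-1}}\Big\}.$$
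Using $x\le e^{x-1}$, we get $(\psi_t/\psi_{t-1})^q\le e^{\xi-\xi^2}\le1+\xi$. Equivalently,
$$\psi_t^q\le\psi_{t-1}^q+2q\,\varepsilon_t\big\langle Q^{\otimes q},\,A_{t-1}^{\otimes(q-1)}\otimes S_{t-1}a_t^\top\big\rangle.\tag{5}$$
If $\psi_{t-1}=0$, both sides of (5) vanish. The initial value of $\psi$ is at most $2\Lambda^2rn/d$, and its final value is at least $\|G^{J,I}\|_Q^2$.

We next bound the size of test (E). Put $b=4\Lambda^2n$. By (4), $\|S_t\|^2\le b$ and $\|A_t\|_F\le\operatorname{tr}A_t\le b$. Cauchy–Schwarz over the $n/\ell$ subintervals gives
$$\|\phi_t\|^2\le\frac{\ell}{nb}\sum_I\|a_t^{J,I}\|^2 .$$
By (1), the sum over $t\in J$ is at most $\ell/b\le1$. So the test has $V_t\le|H|/n$, and Lemma 2.1 gives
$$\Big\|\sum_{t\in H}\varepsilon_t\phi_t\Big\|\le\Lambda\sqrt{2|H|/n}.$$

Sum (5) over all times and pairs, and use $\|Q^{\otimes q}\|_F\le r^{q/2}$:
$$\sum\|G^{J,I}\|_Q^{2q}\le\frac{|H|}\ell\Big[\Big(\frac{2\Lambda^2rn}d\Big)^q+3q\Lambda\,(b\sqrt r)^q\sqrt{\frac n{|H|}}\Big].$$
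Since $\sqrt{n/|H|}\le d^{-q}$, the bracket is at most $(1+3q\Lambda)(4\Lambda^2rn/d)^q$. Finally, $1+3q\Lambda\le\Lambda^2$. $\square$

### D.2 Proof of Theorem 5.1

Every interval is a disjoint union of $O(\log T)$ dyadic intervals. It therefore suffices to treat one dyadic interval $H$, of length $\tau$. We may assume $q\le\log_2T$ and $k-1\le\log_2T$, since otherwise the bounds follow from $R_H\le2\tau$.

The definition of $|\cdot|_{\mathcal Q}$ gives
$$\|v\|\le|v|_{\mathcal Q},\qquad\langle G,v\rangle\le|v|_{\mathcal Q}\max_{Q\in\mathcal Q}\|G\|_Q .$$

For a dyadic interval $I$ with parent $I'$, let $h_I=u_{\min I}-u_{\min I'}$. This is zero for a left child, and is a sum of $|I|$ consecutive steps for a right child. Intervals of equal length use disjoint sets of steps.

For $t\in J$, the difference $u_t-u_{\min J}$ is the sum of $h_I$ over the dyadic $I\subsetneq J$ that contain $t$. So the last term of Lemma 3.2 equals
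$$\sum_{I\subsetneq J}\langle G^{J,I},h_I\rangle\le\sum_{I\subsetneq J}|h_I|_{\mathcal Q}\,\gamma_{J,I},\qquad\gamma_{J,I}:=\max_{Q\in\mathcal Q}\|G^{J,I}\|_Q.\tag{6}$$
Note that $\gamma_{J,I}^{2q}\le\sum_{Q\in\mathcal Q}\|G^{J,I}\|_Q^{2q}$.

**Part (a).** Write $P=P_1^{\mathcal Q}$, which we may assume finite. Let $q=k-1$ and $\bar r=r(Nd/r)^{1/k}$. Fix a power of two $K$ with $d^{2q}\le K\le\tau$, and put $\bar\theta=\tau/(dK)$.

Divide $H$ into $K$ equal intervals. Repeatedly bisect any interval whose internal path-length, measured by $|\cdot|_{\mathcal Q}$, exceeds $P/K$. Fewer than $K$ intervals of each length are bisected, so the final partition has at most $K(1+\log_2T)$ pieces.

Apply Lemma 3.2 to each piece $J$. Its first two terms sum to $\tilde O(dK+P\sqrt{\bar\theta})$.

Group the terms of (6) by the lengths $(\ell,n)=(|I|,|J|)$. There are at most $\log_2^2T$ groups. Within a group,
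$$|h_I|_{\mathcal Q}\le P/K,\qquad\sum|h_I|_{\mathcal Q}\le P .$$
By (4), the group contributes at most
$$\Lambda P\sqrt{2\ell}.\tag{7}$$
If $k=1$, this is at most $2\Lambda P\sqrt{\bar r\bar\theta}$, because $\ell\le d\bar\theta$.

If $k\ge2$, then $\tau/n\ge K\ge d^{2q}$ and $n/d\le\bar\theta$. Hölder's inequality and Lemma D.1 give a second bound:
$$\sum|h_I|_{\mathcal Q}\gamma_{J,I}\le P^{1-\frac1{2q}}\Big(\frac PK\sum\gamma_{J,I}^{2q}\Big)^{\frac1{2q}}\le2\Lambda^2P\sqrt{r\bar\theta\,\big(Nd\bar\theta/\ell\big)^{1/q}}.\tag{8}$$
Take the geometric mean of (7) and (8), with weights $1/k$ and $q/k$. The powers of $\ell$ cancel, leaving at most $2\Lambda^2P\sqrt{\bar r\bar\theta}$.

In both cases,
$$R_H\le\tilde O\Big(dK+P\sqrt{\frac{\bar r\tau}{dK}}\Big).\tag{9}$$
Choose the smallest power of two $K$ with $dK\ge d^{2q+1}+(\bar r\tau P^2)^{1/3}$. If $K>\tau$, use $R_H\le2\tau$ instead. This proves (a).

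**Part (b).** By monotonicity in $p$, take $p=2q/(2q-1)$. Use $K\ge d^{2q}$ equal pieces, without bisection. For intervals of length $\ell$,
$$\sum|h_I|_{\mathcal Q}^p\le\ell^{p-1}\sum|\Delta_t|_{\mathcal Q}^p .$$
Since $1-1/p=1/(2q)$, Hölder's inequality and Lemma D.1 give
$$\sum|h_I|_{\mathcal Q}\gamma_{J,I}\le\Big(\frac\ell\tau\Big)^{\frac1{2q}}P_p^{\mathcal Q}\cdot\Big(\frac{N\tau}\ell\Big)^{\frac1{2q}}\,2\Lambda^2\sqrt{r\bar\theta}.$$
Thus (9) holds with $P=P_p^{\mathcal Q}$ and $\bar r=rN^{1/q}$. Choose $K$ as before.

**Running time.** The filters, and all vectors and matrices used by the tests, can be updated in $\tilde O(d^2T^2)$ time per round. A vector of test (E) is a sum of at most $T$ tensors. Their inner products have the form
$$\langle A,A'\rangle^{q-1}\langle S,S'\rangle\langle a,a'\rangle$$
and cost $\tilde O(d^2)$ each. Comparing $\phi_t$ with all earlier vectors of its test therefore costs $\tilde O(d^2T^3)$. Only $O(\log^4T)$ tests of type (E) are active on a round. $\square$

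### D.3 Proof of Theorem 5.2

Suppose that such a learner exists. We may clip its predictions to $[-1,1]$. Choose $\beta\in(1/(1+\epsilon),1)$ and let $m=\lceil n^\beta\rceil$.

Map a sample $z\in\{0,1\}^n$ to the vector of its multilinear monomials of degree at most $2m$, divided by their number $d$. This feature vector has norm at most one, and $\log d=O(m\log n)$. Give the learner these features together with the sample labels.

**A comparator for noisy parities.** Let $Z=\sum_is_iz_i$ and $Z_0=\lceil\frac12\sum_is_i\rceil-m$. Call a sample *typical* if $Z_0\le Z\le Z_0+2m$. By Hoeffding's inequality, a sample is atypical with probability at most $\delta=2e^{-2m^2/n}$. The polynomial
$$\pi(Z)=\frac{(-1)^{Z_0}}2\sum_{j=0}^{2m}(-2)^j\binom{Z-Z_0}j$$
equals $\frac12(-1)^Z$ on typical samples. This is the conditional mean of the label.

On the whole cube, $|\pi|\le e^{O(m\log n)}$. Each multilinear coefficient of $\pi$ is a signed sum of at most $4^m$ such values. Hence $\pi(Z)=\langle x,u\rangle$ for a vector $u$ with $\|u\|\le e^{O(m\log n)}$. Choose $T=e^{\Theta(m\log n)}$ large enough that $T\ge\max\{\|u\|,100d^c\}$.

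Let $u_t=u$ on typical samples, and let $u_t=0$ otherwise. The expected loss of this comparator is at most $(3/8+\delta)T$, and $\mathbb ES\le2\delta T$.

**The distinguisher.** Since $2\beta-1>\beta(1-\epsilon)$,
$$\delta\exp\big((\log dT)^{1-\epsilon}\big)\to0 .$$
For large $n$, the learner's expected average loss on noisy parities is therefore below $0.4$. On uniform labels it is at least $1/2$.

Accept with probability equal to half the average loss. This distinguishes the two cases with advantage at least $1/20$, in time $\mathrm{poly}(d,T)=2^{O(n^\beta\log n)}$. That contradicts the assumption. $\square$
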